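\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{Dual Dynamic Programming for Order-Taking Processes\\ with Near-Optimal Complexity Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon stochastic dynamic programs whose integer state grows by at most one unit per time step. For state set $X$ and horizon $\bar t$, Lebedev, Goulart and Margellos gave a bound of $\bar t|X|$ iterations for closing the gap between a deterministic upper bound and a stochastic lower bound, assuming submodular and concave extensible value functions. We present an algorithm that needs neither property and reaches a gap of $\eps$ by solving $O(|X|m)$ stage problems in total, where $m=\min\{\bar t,\,L^{3/2}\lceil\log_2(\bar t+1)\rceil^5\sqrt{R/\eps}\}$. Here $L$ bounds the number of distinct states on a path and $R$ is the scale of the values. With on-policy sampling alone, $m$ also replaces $\bar t$ in the best known bound on the number of inaccurate iterations. Finally, we show that any deterministic upper bound of accuracy $\eps$ requires $\Omega(|X|\min\{\bar t,\sqrt{R/\eps}\})$ stage problems, even for submodular and concave extensible value functions. For bounded capacities, this settles the complexity up to logarithmic factors.
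\end{abstract}

\section{Introduction}
Dynamic programming (DP) treats a control problem with state set $X$ and $\bar t$ time steps by solving one stage problem for each of the $\bar t|X|$ state-time pairs. Stochastic dual DP \cite{PP} and its integer variants \cite{ZAS} aim to do less work. They refine a deterministic bound along simulated paths, whose profits give a stochastic bound from the other side. Lebedev, Goulart and Margellos \cite{LGM} developed such a method for order-taking processes, such as the booking of delivery slots. Their convergence result \cite[Proposition 4]{LGM} states that the two bounds meet within $\bar t|X|$ iterations, each of which solves at least $\bar t$ stage problems. It assumes submodular and concave extensible value functions, as well as a resampling rule that refers to the exact value function.

Other analyses need no such structure, but keep the dependence on the horizon. For finite state sets and deterministically selected paths, Zhang and Sun \cite{ZS} obtain an iteration bound that is linear in $\bar t$. For random paths, the results of Efroni et al.\ \cite{EMGM} and Lecl\`ere \cite[Theorem 3.5(c)]{Lec} bound the expected number of iterations with gap above $\eps$ by $O(\bar t|X|R/\eps)$, where $R$ is the scale of the values. None of these guarantees falls below the $\bar t|X|$ stage problems of plain DP, and the dimension-free bound of \cite{BG} requires strong convexity. Time steps are merged in \cite{VZ} to solve an affine approximation of the DP. In continuous time, Fearnley et al.\ \cite{FRSZ} give schemes of second and higher order for explicitly listed decisions, at a cost that is at least linear in the horizon times the largest transition rate.

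In this paper, we replace $\bar t$ by an effective horizon $m\le\bar t$, which is of order $\min\{\bar t,\sqrt{R/\eps}\}$ up to a polynomial in $\log\bar t$ and in the number $L$ of distinct states on a path. Our algorithm reaches a gap of $\eps$ in $\lceil|X|/L\rceil+1$ iterations and with $O(|X|m)$ stage problems in total (Proposition \ref{pr:finite}). It makes no assumption on the shape of the value function in the state and does not resample. If only sampled states are refined, it has $O(|X|mR/\eps)$ iterations with gap above $\eps$, at any fixed confidence level (Proposition \ref{pr:sampling}). A lower bound shows that the total cost has the optimal exponents in $|X|$ and $\eps$, and the correct crossover to plain DP (Proposition \ref{pr:lower}).

The algorithm uses convexity in time instead of concavity in the state. We show that the value of each state becomes convex in the remaining time once a known logarithmic term is added. This leads to long time steps that are second-order accurate at all transition rates. The analysis draws on two ideas from the numerics of Bellman equations, namely one-sided curvature bounds \cite{LT} and averages of translated solutions \cite{Kry}.

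Section \ref{sec:problem} sets out the problem. Sections \ref{sec:alg} and \ref{sec:prop} give the approximation algorithm and its convergence properties. Sections \ref{sec:upd} and \ref{sec:updprop} do the same for the routine that updates one state. Section \ref{sec:example} contains the lower bound and Section \ref{sec:concl} lists the remaining questions.

\emph{Notation:} The $s$-th unit vector is $1_s$ and the vector of ones is $\mathbf 1$. For a sequence $p$, we write $p'_\tau:=p_{\tau+1}-p_\tau$, $\Delta_rp(\tau):=p_{\tau+r}-2p_\tau+p_{\tau-r}$ and $p''_\tau:=\Delta_1p(\tau)$. The sequence is convex if $p''\ge0$, and $\conv p$ is its greatest convex minorant. Time intervals consist of integers. Constants hidden in $O(\cdot)$ are absolute.

\section{Problem statement}\label{sec:problem}
We adopt the model of \cite{LGM}. The state set $X\subset\mathbb Z^n_{\ge0}$ is finite, and each state can be reached from the initial state $0$ by positive unit steps within $X$. The \emph{successors} of $x$ are the states $x+1_s\in X$. Under a decision $d\in D$, the process moves from $x$ to $y$ with probability $P_{x,y}(d)$ and earns $g(x,y,d)$, where $y$ is either $x$ or a successor of $x$. With terminal cost $C:X\to\mathbb R$, the value function is given by $V_{\bar t+1}:=-C$ and
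\begin{equation}\label{eq:dp}
V_t(x):=\max_{d\in D}\sum_yP_{x,y}(d)\big(g(x,y,d)+V_{t+1}(y)\big),\qquad t=1,\dots,\bar t.
\end{equation}

\begin{definition}
A \emph{stage problem} at $x$ is the maximisation in \eqref{eq:dp} with arbitrary given numbers in place of $V_{t+1}(y)$. Solving it returns a maximiser $d$, together with $P_{x,\cdot}(d)$ and $g(x,\cdot,d)$.
\end{definition}

\begin{assumption}\label{as:main}
Stage problems attain their maxima, with ties broken by a fixed rule. A number $R>0$ is known such that $|V_t(x)+C(x)|\le R$ for all $x$ and $t$.
\end{assumption}

Assumption \ref{as:main} holds throughout, and its second part only fixes a scale. No regularity of $P$ or $g$ is required. A path visits at most $L:=1+\max_{x\in X}\ip{\mathbf 1}{x}\le|X|$ distinct states. If revenue accrues only when an order is placed, and each order changes the profit by at most $\bar g$, then $R=L\bar g$ is a valid choice.

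Fix an accuracy $\eps\in[0,R]$ and define
\begin{equation}\label{eq:m}
\Lambda:=\lceil\log_2(\bar t+1)\rceil,\qquad \delta:=\frac{\eps}{14L},\qquad m:=\min\Big\{\bar t,\ L^{3/2}\Lambda^5\sqrt{R/\eps}\Big\},
\end{equation}
where $R/0:=\infty$. We index time by the number $\tau\in\{0,\dots,\bar t\}$ of remaining steps and set
\[
v_\tau(x):=V_{\bar t+1-\tau}(x)+C(x),\qquad \tilde g(x,d):=\sum_yP_{x,y}(d)\big(g(x,y,d)+C(x)-C(y)\big).
\]
Then $v_0=0$, $|v|\le R$ and $v_{\tau+1}(x)=\max_d\{\tilde g(x,d)+\sum_yP_{x,y}(d)v_\tau(y)\}$.

\begin{definition}
Let $k(x):=L-\ip{\mathbf 1}{x}$ and $\phi_\tau(x):=-200LR\,k(x)\ln(1+\tau)$. A \emph{profile} of $x$ is a sequence $q(x)=(q_\tau(x))_{\tau=0}^{\bar t}$. It is \emph{admissible} if $v(x)\le q(x)\le R$ and $q(x)+\phi(x)$ is convex.
\end{definition}

\section{Value function approximation algorithm}\label{sec:alg}
Algorithm \ref{alg:main} keeps the pattern of sweeps from \cite{LGM}, but refines the whole profile of a state at once. Its steps are explained below.

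\begin{algorithm}[ht]
\caption{Approximation algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State $q_\tau(x)\gets R$ for all $x$ and $\tau$
\For{$i=1,2,\dots$}
 \State $(x,\tau)\gets(0,\bar t)$
 \Repeat\Comment{Forward sweep}
  \State Refine $x$ to obtain a decision rule $\pi$
  \State Advance $(x,\tau)$ under $\pi$ until the state changes or $\tau=0$
 \Until{the state has not changed}
 \State $l(i)\gets$ total revenue minus terminal cost of the simulated path
 \State Refine the visited states in reverse order\Comment{Backward sweep}
 \State Refine the next $L$ states of the list, as far as any remain\label{st:list}
 \State $u(i)\gets q_{\bar t}(0)-C(0)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Initialisation}
The constant profile $R$ is admissible, and it need not be stored. The list used in step \ref{st:list} enumerates $X$ in order of non-increasing $\ip{\mathbf 1}{x}$.

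\subsection{Refinement of a state}
Fix $x$ and the current profiles of its successors. Let $\rho(d):=1-P_{x,x}(d)$ and
\[
\lambda_\tau(d,w):=\tilde g(x,d)+\sum_{y\ne x}P_{x,y}(d)\big(q_\tau(y)-w\big),\qquad G_\tau(w):=\max_{d\in D}\lambda_\tau(d,w).
\]
The function $G_\tau$ is convex and non-increasing, while $w\mapsto w+G_\tau(w)$ is non-decreasing. One stage problem yields $G_\tau(w)$ and the subgradient $-\rho(d)$, where $d$ is the maximiser. Define the \emph{response} $z$, and the response $z^\pi$ under a decision rule $\pi=(\pi_\tau)_{\tau<\bar t}$, by
\begin{equation}\label{eq:resp}
z_0=z^\pi_0=0,\qquad z_{\tau+1}=z_\tau+G_\tau(z_\tau),\qquad z^\pi_{\tau+1}=z^\pi_\tau+\lambda_\tau(\pi_\tau,z^\pi_\tau).
\end{equation}
Thus $\pi_\tau$ is used when $\tau+1$ steps remain. For any $c\ge0$, induction on $\tau$ shows that
\begin{equation}\label{eq:mono}
v(y)\le q(y)\le v(y)+c\ \text{ for all successors }y\quad\Longrightarrow\quad v(x)\le z\le v(x)+c.
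\end{equation}
In particular, $-R\le z\le3R$ if the successors' profiles are admissible. In that case, Algorithm \ref{alg:upd} in Section \ref{sec:upd} solves $O(m)$ stage problems and returns a profile $\hat q$ and a rule $\pi$ with
\begin{equation}\label{eq:upd}
z\le\hat q\le z+\delta,\qquad z^\pi\ge z-5\delta
\end{equation}
(Proposition \ref{pr:upd}). That algorithm is deterministic and reads no stored profiles other than those of the successors. To \emph{refine} $x$ is to run it and set
\begin{equation}\label{eq:refine}
q(x)\gets\conv\big(\min\{q(x),\hat q\}+\phi(x)\big)-\phi(x).
\end{equation}

We do not use the hyperplanes of \cite{LGM}, which pass through a state and its successors, because submodularity and concave extensibility alone do not make them upper bounds. The function $-(2x_1+x_2)^2$ has both properties. The plane that matches it at $(0,1)$, $(1,1)$ and $(0,2)$ equals $-6$ at $(1,0)$, where the function equals $-4$.

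\subsection{Forward sweep}
The rule $\pi$ is constant on each of $O(m)$ time intervals. A stay in one state can therefore be simulated with one geometric random variable per interval. We write $\E_i$ for the expectation conditional on the first $i-1$ iterations, so that $\E_i[l(i)]$ is the expected profit of the policy used in iteration $i$.

\subsection{Backward sweep}
The visited states are refined again, last state first. Step \ref{st:list} takes the place of the resampling in \cite[Assumption 3]{LGM}. It treats successors before their predecessors, as in topological value iteration \cite{DMWG}. One iteration makes at most $3L$ refinements.

\section{Approximation algorithm properties}\label{sec:prop}
We establish validity of the bounds first and convergence afterwards. The longer proofs are deferred to the Appendix.

\begin{lem}\label{le:convex}
If the successors of $x$ have admissible profiles, then $z+\phi(x)$ is convex. Moreover, $v(x)+\phi(x)$ is convex for every $x\in X$.
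\end{lem}

\begin{prop}\label{pr:valid}
The stored profiles remain admissible and never increase. In particular, $\E_i[l(i)]\le V_1(0)\le u(i)$ in every iteration $i$.
\end{prop}
\begin{proof}
Suppose that all profiles are admissible before $x$ is refined. By \eqref{eq:mono} and \eqref{eq:upd}, $\min\{q(x),\hat q\}\ge v(x)$. Since $v(x)+\phi(x)$ is convex, the new profile in \eqref{eq:refine} lies between $v(x)$ and the old one. It is thus admissible, which also gives $u(i)\ge V_1(0)$. The other inequality holds because $l(i)$ is the profit of a feasible policy.
\end{proof}

Let $x^1,\dots,x^J$ be the distinct states visited in iteration $i$, and let $\tau^j$ steps remain when $x^j$ is entered. Let $\hat q^j$ be the value at $\tau^j$ of the profile $\hat q$ computed on entry. The \emph{drop} $\xi^j$ is the value of $q_{\tau^j}(x^j)$ at the start of the iteration minus $\hat q^j$. The next lemma adapts the gap identity of \cite{EMGM,Lec}, with one term per state instead of one per time step.

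\begin{lem}\label{le:gap}
In every iteration, $u(i)-\E_i[l(i)]\le6L\delta+\E_i\big[\sum_{j=2}^J\xi^j\big]$.
\end{lem}
\begin{proof}
When $x^j$ is entered, its successors have not yet been refined in this iteration. By \eqref{eq:resp}, $z^\pi_{\tau^j}$ is therefore the conditional expectation of the sum of $\tilde g$ over the stay in $x^j$, plus $\hat q^{j+1}+\xi^{j+1}$ if $j<J$. By \eqref{eq:upd}, $\hat q^j\le z^\pi_{\tau^j}+6\delta$. Sum over $j\le J\le L$ and take expectations, so that the terms $\hat q^j$ with $j\ge2$ cancel. The sum of $\tilde g$ along the path has expectation $\E_i[l(i)]+C(0)$, and $u(i)\le\hat q^1-C(0)$.
\end{proof}

\begin{prop}\label{pr:finite}
Let $\eps\in[0,R]$ and $i^*:=\lceil|X|/L\rceil+1$. For every realisation of the sample paths and all $i\ge i^*$,
\[
u(i)-\E_i[l(i)]\le\eps\qquad\text{and}\qquad 0\le q_\tau(x)-v_\tau(x)\le\eps\ \text{ for all }x,\tau.
\]
The first $i^*$ iterations solve $O(|X|m)$ stage problems in total.
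\end{prop}
\begin{proof}
We claim that, once $x$ has been treated in step \ref{st:list}, its profile is final, is at most every later output $\hat q$ for $x$, and is at most $v(x)+k(x)\delta$. Suppose that this holds for all earlier states of the list, which include the successors of $x$. From then on, Algorithm \ref{alg:upd} always returns the same $\hat q$ for $x$. After one application of \eqref{eq:refine} we have $q(x)\le\hat q$, and further applications change nothing. By \eqref{eq:mono} and \eqref{eq:upd}, $\hat q\le v(x)+(k(x)-1)\delta+\delta$, which proves the claim.

The list is exhausted before iteration $i^*$. No later drop is positive, so Lemma \ref{le:gap} bounds the gap by $6L\delta\le\eps$. The number of refinements is at most $3Li^*\le9|X|$.
\end{proof}

The iteration count here follows from the ordering alone; the substance of the result is the cost $O(m)$ of a refinement. For $\eps=0$, the gap vanishes at a total cost of the same order as plain DP. The next guarantee does not use the list.

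\begin{prop}\label{pr:sampling}
Let $\eps\in(0,R]$ and $\alpha\in(0,1)$, and run Algorithm \ref{alg:main} with or without step \ref{st:list}. With probability at least $1-\alpha$, the number of iterations with $u(i)-\E_i[l(i)]>\eps$ is
\[
O\Big(\big(|X|m+L\ln(1/\alpha)\big)R/\eps\Big).
\]
\end{prop}

\section{Proposed update algorithm}\label{sec:upd}
We fix $x$ and write $\phi:=\phi(x)$ and $f:=z+\phi$. The time grid is based on part (i) of the following lemma, which is a variant of the classical square-root bound for approximating convex functions by chords (see \cite{Rote}). Part (ii) is used for Proposition \ref{pr:sampling}. Let $\Gamma:=408L^2R\Lambda$, and let $\mathcal U$ be the set of convex sequences $U$ on $[0,\bar t]$ with $\max U-\min U\le\Gamma$.

\begin{lem}\label{le:seq}
Let $0<E\le\Gamma$.

(i) For each $U\in\mathcal U$, the interval $[0,\bar t]$ can be split into $O(\Lambda\sqrt{\Gamma/E})$ intervals, on each of which the chord of $U$ exceeds $U$ by at most $E$.

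(ii) There are $O(\Lambda\sqrt{\Gamma/E})$ functionals on sequences, each monotone and commuting with the addition of constants, with the following property. If $U,\tilde U\in\mathcal U$, $\tilde U\le U$ and $U_\tau-\tilde U_\tau=\xi>E$ for some $\tau$, then one of the functionals is smaller at $\tilde U$ than at $U$ by at least $\xi/4$.
\end{lem}

Algorithm \ref{alg:upd} halves an error bound $E$ in each round. It divides time into \emph{cells} $[a,b]$ of length $h=b-a$ and computes upper bounds $W$ on $z$ at their endpoints. For trial values $w_1,w_2$, let $G^+:=\max\{G_a(w_1),G_{b-1}(w_2)\}$ and
\begin{equation}\label{eq:psi}
\Psi(w_1,w_2):=\max\Big\{W_a+\frac h2\big(G_a(w_1)+G_{b-1}(w_2)\big),\ \kappa+w_1+hG^+,\ \kappa+w_2+G^+\Big\},
\end{equation}
where $\kappa$ is a tolerance set in each round. The first entry is a trapezoidal step. The other two ensure that $\Psi\ge z_b$ for all trial values.

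\begin{algorithm}[ht]
\caption{Update algorithm}\label{alg:upd}
\begin{algorithmic}[1]
\If{$m=\bar t$}
 \State \Return $\hat q=z$ and the maximising decisions, computed from \eqref{eq:resp}
\EndIf
\State $\hat q\gets3R$,\quad $E\gets4R$,\quad $K\gets960\Lambda$
\While{$E>\delta$}
 \State $\kappa\gets E/(30\Lambda)$,\quad $W_0\gets0$
 \State Split $[0,\bar t]$ into intervals $[A,B]$ by applying Lemma \ref{le:seq}(i) to $\hat q+2\phi$
 \State Cut each $[A,B]$ from the left into cells $[a,a+h]$, where
 \Statex \hspace{4em}$h=\max\{1,\lfloor\min\{a-A,B-a\}/K\rfloor\}$
 \For{each cell $[a,b]$, in increasing order}
  \State Apply $\lceil5\ln(36R/E)\rceil$ centre-of-gravity steps to $\Psi$ on $[-R,5R]^2$
  \State $W_b\gets$ smallest value of $\Psi$ found
 \EndFor
 \State $\hat q\gets\conv(W+\phi)-\phi$, where $W:=\infty$ away from cell endpoints
 \State In each cell, $\pi_\tau\gets$ a maximiser of $\lambda_a(\cdot,\hat q_a-E)$ for $a\le\tau<b$\label{st:rule}
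 \State $E\gets E/2$
\EndWhile
\State \Return $\hat q$ and $\pi$
\end{algorithmic}
\end{algorithm}

The function $\Psi$ is convex, and two stage problems give its value and a subgradient. A centre-of-gravity step \cite[Section 2.1]{Bub} evaluates $\Psi$ at the centroid of the remaining polygon. It discards the half-plane in which the subgradient rules out smaller values, or stops at a minimiser if the subgradient is zero. By Gr\"unbaum's inequality \cite{Gru}, each side of a line through the centroid of a convex polygon holds at least a fraction $1/e$ of its area.

Each profile is stored through the breakpoints of the convex sequence $q(x)+\phi(x)$. The splitting in Lemma \ref{le:seq}(i) is found by binary search on slopes. Thus no step has to run through all $\bar t$ times unless $m=\bar t$.

\section{Update algorithm properties}\label{sec:updprop}
Each cell may contribute an error of order $\kappa$, and adding these errors up would only give a cost of order $1/\eps$. To reach $1/\sqrt\eps$, we show that they cancel. Throughout this section the successors' profiles are admissible, so $f$ is convex.

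\begin{definition}
A division into cells is \emph{$\kappa$-fine} if every cell $[a,b]$ of length $h\ge2$ satisfies $[a-4h,b+4h]\subset[0,\bar t]$, and $(f+\phi)'_\tau$ varies by at most $\kappa/(4h)$ over $a-4h\le\tau<b+4h$. If $a\le\tau<b$ for a cell of any length $h$, a \emph{radius for $\tau$} is an integer $r$ with $2(h-1)\le r\le\min\{\tau,\bar t-1-\tau\}$.
\end{definition}

\begin{lem}\label{le:cancel}
Consider a $\kappa$-fine division and let $\eta:=5\Lambda\kappa$. Suppose that numbers $e_\tau$ and $\mu_\tau\ge0$ satisfy
\begin{equation}\label{eq:hyp}
e_\tau\le\Delta_rz'(\tau)+\mu_\tau\big(\Delta_rf(\tau)-\eta\big)
\end{equation}
for all $\tau<\bar t$ and all radii $r$ for $\tau$. Then the sum of $e_\tau$ over any interval is at most $\eta$.
\end{lem}

We apply this lemma twice, to the error of the trapezoidal steps and to the loss from holding a decision fixed across a cell.

\begin{prop}\label{pr:upd}
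Algorithm \ref{alg:upd} solves $O(m)$ stage problems. Its output satisfies \eqref{eq:upd}, and $\pi$ is constant on each of $O(m)$ intervals.
\end{prop}

\section{Worst-case example}\label{sec:example}
Let $X=\{x\in\mathbb Z^n\mid0\le x\le\bar x\}$ with $n\ge2$ and $\bar x\ge\mathbf 1$, and let $\bar t\ge2L$. Call an instance \emph{structured} if it satisfies Assumption \ref{as:main} and all of $V_1,\dots,V_{\bar t+1}$ have the two properties required in \cite{LGM}. That is, $V_t(\max(x,y))+V_t(\min(x,y))\le V_t(x)+V_t(y)$ on $X$, and $V_t$ is the restriction of a concave function to $X$. A \emph{query} at $x$ is a stage problem at $x$, or an evaluation of $P_{x,\cdot}(d)$ and $g(x,\cdot,d)$ at a chosen $d$.

\begin{prop}\label{pr:lower}
Consider a possibly randomised algorithm that accesses $P$ and $g$ through queries and, on structured instances, always outputs a number $u\ge V_1(0)$. There is a structured instance on which every run with $u\le V_1(0)+\eps$ makes at least
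\[
\frac{|X|}{6}\Big\lfloor\min\Big\{\frac{\bar t}{8},\ 10^{-3}\sqrt{R/\eps}\Big\}\Big\rfloor
\]
queries.
\end{prop}

In this instance, a constant fraction of the states are equally good places to sell a single item. At each of them, the algorithm must exclude a slightly better demand curve.

\begin{cor}
Suppose that the capacities $\bar x_s$ are bounded by a constant, $\bar t\ge\max\{2L,8\}$ and $\eps\le10^{-6}R$. Up to a factor polylogarithmic in $\bar t|X|$, the worst-case number of queries needed to obtain a deterministic upper bound and a policy with expected profit within $\eps$ of it is
\[
|X|\min\big\{\bar t,\sqrt{R/\eps}\big\}.
\]
This holds both for general and for structured instances.
\end{cor}
\begin{proof}
Combine Propositions \ref{pr:finite} and \ref{pr:lower}, using $L\le1+\max_s\bar x_s\log_2|X|$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}
We showed that the cost of certifying an $\eps$-optimal policy for an order-taking process is governed by $\min\{\bar t,\sqrt{R/\eps}\}$ rather than by the horizon. The factor $|X|$ cannot be avoided, even with submodularity and concave extensibility.

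Our upper and lower bounds differ by a factor of at most $O(L^{3/2}\Lambda^5)$, and the exact dependence on $L$ remains open. The saving over plain DP is asymptotic. At the size of the case study in \cite{LGM}, \eqref{eq:m} still gives $m=\bar t$, and we have not tested the method numerically. Finally, Proposition \ref{pr:lower} does not cover upper bounds that may fail with small probability, or methods that exploit a specific demand model.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{le:convex}}
Let $k:=k(x)\le L$ and $M:=200LR$. The second difference $c_\tau$ of $-\ln(1+\tau)$ satisfies
\begin{equation}\label{eq:c}
\frac1{(\tau+1)^2}\le c_\tau\le\frac1{\tau(\tau+2)},\qquad\text{and hence}\qquad c_{\tau+1}\ge\frac{\tau}{\tau+2}\,c_\tau.
\end{equation}
For each successor $y$, we know that $q''_\tau(y)\ge-(k-1)Mc_\tau$. We prove $z''_\tau\ge-kMc_\tau$ by induction on $\tau$. For $\tau=1$, this follows from $z''_1\ge-7R$ and $c_1\ge1/4$.

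Suppose that it holds at $\tau$, where $\nu:=\tau+2\le\bar t$. Let $d$ maximise $\lambda_\tau(\cdot,z_\tau)$ and let $\rho:=\rho(d)$. Then $z'_\sigma\ge\lambda_\sigma(d,z_\sigma)$ for all $\sigma$, with equality at $\sigma=\tau$. Taking the second and the first difference at $\tau$ gives
\begin{align}
z''_{\tau+1}&\ge(1-\rho)z''_\tau+\sum_{y\ne x}P_{x,y}(d)\,q''_\tau(y),\label{eq:fast}\\
z''_{\tau+1}&\ge\sum_{y\ne x}P_{x,y}(d)\big(q'_\tau(y)-z'_\tau\big).\label{eq:slow}
\end{align}

\emph{Case I:} $\rho\ge2k/\nu$. Then $k-\rho\le k\tau/(\tau+2)$, so \eqref{eq:fast} and \eqref{eq:c} give $z''_{\tau+1}\ge-(k-\rho)Mc_\tau\ge-kMc_{\tau+1}$.

\emph{Case II:} $\rho<2k/\nu$. The exact values satisfy $v'_\sigma(x)\ge\tilde g(x,d)-2R\rho$ for all $\sigma<\bar t$. Summing over $\sigma$ gives $\tilde g(x,d)\le R/\bar t+2R\rho$. As $q_\tau(y)-z_\tau\le2R$, it follows that
\[
z'_\tau\le R/\bar t+4R\rho\le9LR/\nu.
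\]
Next, fix a successor $y$ and let $j:=\lfloor\nu/(16L)\rfloor\le\tau$. Since $|q(y)|\le R$, some $\sigma\in[\tau-j,\tau]$ has $q'_\sigma(y)\ge-2R/(j+1)\ge-32LR/\nu$. For $\sigma<s\le\tau$, we have $s\ge\nu/2$ and thus $c_s\le4/\nu^2$. Therefore
\[
q'_\tau(y)\ge-32LR/\nu-4jLM/\nu^2\ge-82LR/\nu.
\]
Now \eqref{eq:slow} gives $z''_{\tau+1}\ge-182kLR/\nu^2\ge-kMc_{\tau+1}$, which completes the induction.

The second statement follows by induction on $k(x)$, because $v(x)$ is the response to the exact profiles of the successors.\qed

\subsection{Proof of Proposition \ref{pr:sampling}}
We use a bounded potential, as in \cite{EMGM,Lec}. Let $Y_i$ be the sum of the drops in iteration $i$ that exceed $\delta$. Then $0\le Y_i\le2RL$ and, by Lemma \ref{le:gap},
\begin{equation}\label{eq:gapY}
u(i)-\E_i[l(i)]\le7L\delta+\E_i[Y_i]=\eps/2+\E_i[Y_i].
\end{equation}
Take the functionals of Lemma \ref{le:seq}(ii) with $E=\delta$, or the $\bar t+1$ point evaluations if these are fewer. Their number $m'$ is $O(m)$. Apply them to $q(x)+\phi(x)\in\mathcal U$ and sum over all functionals and states. By Proposition \ref{pr:valid}, this sum never increases and falls by at most $2R|X|m'$ over the whole run. A drop $\xi>\delta$ lowers a stored value by at least $\xi$, and so lowers the sum by at least $\xi/4$. Hence $\sum_iY_i\le8R|X|m'$.

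Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\E_i[\exp(-Y_i/(2RL))]\le\exp(-\E_i[Y_i]/(4RL))$. Thus $\exp\big(\sum_{i\le I}(\E_i[Y_i]-2Y_i)/(4RL)\big)$ is a non-negative supermartingale in $I$ that starts at $1$. It reaches $1/\alpha$ with probability at most $\alpha$. Outside that event,
\[
\sum_i\E_i[Y_i]\le16R|X|m'+4RL\ln(1/\alpha).
\]
By \eqref{eq:gapY}, every iteration with gap above $\eps$ contributes more than $\eps/2$ to this sum.\qed

\subsection{Proof of Lemma \ref{le:seq}}
Cut $[0,\bar t]$ at the points $2^j-1$ and $\bar t+1-2^j$, $j\ge0$. This gives $O(\Lambda)$ blocks $[A,B]$, whose lengths $\ell:=B-A$ satisfy $\ell\le\min\{A+1,\bar t-B+1\}$. For $U\in\mathcal U$, convexity gives $-\Gamma/(\tau+1)\le U'_\tau\le\Gamma/(\bar t-\tau)$. Hence $|U'_\tau|\le\Gamma/\ell$ for $A\le\tau<B$.

Fix a block and let $N:=\lceil4\sqrt{\Gamma/E}\,\rceil$, $h:=\lceil\ell/N\rceil$ and $\nu:=\Gamma/(N\ell)$. If $h=1$, use unit intervals for (i) and all point evaluations in the block for (ii). Otherwise $h\le2\ell/N$, so $2h\nu\le E/4$. Call $A,A+h,A+2h,\dots$ the grid points of the block.

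(i) Cut the block at the grid points and wherever $\lfloor U'_\tau/\nu\rfloor$ changes. This gives $O(N)$ intervals. On each of them, the chord exceeds $U$ by at most $h\nu\le E$.

(ii) Use the evaluations at the grid points, together with the functionals $U\mapsto\min_{\sigma\in[A,B]}(U_\sigma-j\nu\sigma)$ for integers $|j|\le N$. These are $O(N)$ functionals. Suppose that $\tau\in[A,B]$. Choose $j$ so that $j\nu$ is within $\nu$ of a slope of $U$ adjacent to $\tau$ in the block, and subtract $j\nu\sigma$ from both sequences. Then $U_\sigma\ge U_\tau-E/4$ whenever $|\sigma-\tau|\le2h$. Let $\sigma^*$ minimise $U$ on the block.

If $|\sigma^*-\tau|\le2h$, the minimum over the block falls by at least $\xi-E/4\ge\xi/4$. Otherwise, there is a grid point $\sigma$ between $\tau$ and $\sigma^*$ with $|\sigma-\tau|<h$. Since $\tilde U_\tau=U_\tau-\xi$ and $\tilde U_{\sigma^*}\le U_\tau$, convexity gives $\tilde U_\sigma\le U_\tau-\xi/2$. The evaluation at $\sigma$ thus falls by at least $\xi/2-E/4\ge\xi/4$.\qed

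\subsection{Proof of Lemma \ref{le:cancel}}
Both $\Delta_rf$ and $\Delta_r\phi$ are non-negative and non-decreasing in $r$, and $\Delta_r\phi(\sigma)$ decreases in $\sigma$. Moreover,
\[
\Delta_rz=\Delta_rf-\Delta_r\phi,\qquad\Delta_rz'(\tau)=\Delta_rz(\tau+1)-\Delta_rz(\tau).
\]
Let $r_0:=0$ and $r_j:=2^{j-1}$ for $j\ge1$. Let $J_\tau\le\Lambda$ be the largest $j$ with $r_j\le\min\{\tau,\bar t-1-\tau\}$ and $\Delta_{r_j}\phi(\tau)\le\kappa$. For $\sigma\in\{\tau,\tau+1\}$, define
\[
\Xi_\tau(\sigma):=\min_{0\le j\le J_\tau}\big\{\Delta_{r_j}z(\sigma)-j\kappa\big\}\in[-(\Lambda+1)\kappa,\,0].
\]
We first show that
\begin{equation}\label{eq:pot}
e_\tau\le\Xi_\tau(\tau+1)-\Xi_\tau(\tau).
\end{equation}
Let $h$ be the length of the cell of $\tau$, and let $j_0$ be the least index with $r_{j_0}\ge2(h-1)$. Then $r_{j_0}=0$ if $h=1$, and $r_{j_0}\le4h$ in any case. By fineness, $r_{j_0}$ is a radius for $\tau$ and
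\begin{equation}\label{eq:small}
\Delta_{r_{j_0}}f(\sigma)+\Delta_{r_{j_0}}\phi(\sigma)\le\kappa\qquad\text{for }\sigma\in\{\tau,\tau+1\}.
\end{equation}
In particular, $j_0\le J_\tau$.

\emph{Case I:} $\mu_\tau\ge1$. Using $r=r_{j_0}$ in \eqref{eq:hyp} gives $e_\tau\le2\kappa+(\kappa-\eta)\le-(\Lambda+1)\kappa$, which implies \eqref{eq:pot}.

\emph{Case II:} $\mu_\tau<1$. For $j<j_0$, \eqref{eq:small} gives
\[
\Delta_{r_j}z(\tau+1)-j\kappa\ge-\Delta_{r_{j_0}}\phi(\tau+1)-(j_0-1)\kappa\ge\Delta_{r_{j_0}}z(\tau+1)-j_0\kappa.
\]
Hence $\Xi_\tau(\tau+1)$ is attained at some $j\ge j_0$, and $r:=r_j$ is a radius for $\tau$. For this radius, \eqref{eq:hyp} reads
\[
e_\tau\le\Xi_\tau(\tau+1)+j\kappa-\Big[(1-\mu_\tau)\Delta_rz(\tau)+\mu_\tau\big(\eta-\Delta_r\phi(\tau)\big)\Big].
\]
We have $\Delta_rz(\tau)\ge\Xi_\tau(\tau)+j\kappa$ by definition, and $\eta-\Delta_r\phi(\tau)\ge\eta-\kappa\ge\Xi_\tau(\tau)+j\kappa$. This proves \eqref{eq:pot}.

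It remains to account for changes of $J_\tau$. If $J_\tau<j\le J_{\tau+1}$, then at time $\tau+1$,
\[
\Delta_{r_j}z\ge\Delta_{r_j}f-\kappa\ge\Delta_{r_{J_\tau}}f-\kappa\ge\Delta_{r_{J_\tau}}z-\kappa.
\]
It follows that $\Xi_\tau(\tau+1)-\Xi_{\tau+1}(\tau+1)\le2\kappa\max\{J_{\tau+1}-J_\tau,0\}$. For each $j$, the times with $J_\tau\ge j$ form an interval, so the increases of $J_\tau$ total at most $\Lambda$. Summing \eqref{eq:pot} over an interval therefore gives at most $(\Lambda+1)\kappa+2\Lambda\kappa\le\eta$.\qed

\subsection{Proof of Proposition \ref{pr:upd}}
The case $m=\bar t$ is immediate, so let $m<\bar t$. Suppose that a round starts with $\hat q+\phi$ convex and $z\le\hat q\le z+E$, as the first round does. We show that it ends with $z\le\hat q\le z+E/2$ and $z^\pi\ge z-5E/2$. Since $\hat q+\phi$ is convex by construction and the last round has $E\le2\delta$, this proves \eqref{eq:upd}. Note that $\eta=5\Lambda\kappa=E/6$.

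\emph{Step 1: The cells are $\kappa$-fine.} Since $-R\le\hat q\le7R$, we have $\hat q+2\phi\in\mathcal U$. On an interval $[A,B]$, let $p$ be $f+\phi=z+2\phi$ minus the chord of $\hat q+2\phi$. Then $p$ is convex and $-2E\le p\le0$, so
\[
-\frac{2E}{\tau+1-A}\le p'_\tau\le\frac{2E}{B-\tau}\qquad\text{for }A\le\tau<B.
\]
A cell of length $h\ge2$ has $a-A\ge Kh$ and $B-a\ge Kh$. Hence $[a-4h,b+4h]\subset[A,B]$, and both denominators are at least $Kh/2$ for $a-4h\le\tau<b+4h$. On this range, $p'$ varies by at most $8E/(Kh)=\kappa/(4h)$, as required.

We note two consequences for every cell, which are trivial if $h=1$. First, $z'_\tau$ varies by at most $\kappa/(4h)$ over $a\le\tau<b$. Second, chords of $f$ or of $\phi$ within $[a,b]$ exceed the sequence by at most $\kappa/4$.

\emph{Step 2: $W\ge z$ at the cell endpoints.} Suppose that $W_a\ge z_a$ and fix any $w_1,w_2$. For $a\le\tau<b$, let $\bar w_\tau$ interpolate linearly between $w_1$ at $a$ and $w_2$ at $b-1$. Let $\bar G_\tau$ interpolate between $G_a(w_1)$ and $G_{b-1}(w_2)$ in the same way. If $h=1$, take averages.

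For each successor $y$, the sequence $q(y)+\phi$ is convex, so $q(y)$ exceeds its chord over $[a,b-1]$ by at most $\kappa$. Hence $\lambda_\tau(d,\bar w_\tau+\kappa)\le\bar G_\tau$ for all $d$, that is, $G_\tau(\bar w_\tau+\kappa)\le\bar G_\tau$. Since $w+G_\tau(w)$ is non-decreasing and $G_\tau$ is non-increasing,
\[
z_{\tau+1}\le\max\{z_\tau,\bar w_\tau+\kappa\}+\bar G_\tau.
\]
Iterating this inequality yields
\[
z_b\le\max\Big\{z_a+\sum_{\tau=a}^{b-1}\bar G_\tau,\ \max_{a\le\sigma<b}\big(\kappa+\bar w_\sigma+(b-\sigma)G^+\big)\Big\}\le\Psi(w_1,w_2),
\]
where the last step uses that the inner expression is affine in $\sigma$. Thus $W_b\ge z_b$.

\emph{Step 3: Approximate convexity.} Abbreviate $\lambda_s(d):=\lambda_s(d,z_s)$, so that $\lambda_s(d)\le z'_s$ and
\[
\lambda_s(d)=\tilde g(x,d)+\sum_{y\ne x}P_{x,y}(d)\big(q_s(y)+\phi_s\big)-\rho(d)f_s.
\]
Let $r$ be a radius for $\tau$. The chord of $f$ over $[\tau-r,\tau+r]$ minus $f$ is concave and non-negative. It is thus at most twice its value at $\tau$, that is, at most $\Delta_rf(\tau)$. Chords over subintervals lie below this chord. Therefore, for $s_1,s_2\in[\tau-r,\tau+r]$ and an integer $s=\vartheta s_1+(1-\vartheta)s_2$ with $\vartheta\in[0,1]$,
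\begin{equation}\label{eq:approx}
\lambda_s(d)\le\vartheta\lambda_{s_1}(d)+(1-\vartheta)\lambda_{s_2}(d)+\rho(d)\Delta_rf(\tau).
\end{equation}

\emph{Step 4: The error is halved.} In each cell, let $\gamma_\tau$ interpolate linearly between $G_a(z_a+\eta)$ and $G_{b-1}(z_{b-1}+\eta)$, and let $d_a,d_{b-1}$ be the corresponding maximisers. Given a radius $r$ for $\tau$, let $\chi$ be an affine function that agrees with $z'$ at $\tau\pm r$. For $s\in\{a,b-1\}$, \eqref{eq:approx} gives
\[
G_s(z_s+\eta)=\lambda_s(d_s)-\rho(d_s)\eta\le\chi(s)+\rho(d_s)\big(\Delta_rf(\tau)-\eta\big).
\]
Interpolate these two inequalities at $\tau$ and use $2(\chi(\tau)-z'_\tau)=\Delta_rz'(\tau)$. This shows that $e_\tau:=2(\gamma_\tau-z'_\tau)$ satisfies \eqref{eq:hyp}, with $\mu_\tau$ independent of $r$. By Lemma \ref{le:cancel}, the sum of $\gamma_\tau-z'_\tau$ over any interval is at most $\eta/2$.

Consider the square $[z_a+\eta,z_a+2\eta]\times[z_{b-1}+\eta,z_{b-1}+2\eta]$, which lies in $[-R,5R]^2$. On it, the first entry of \eqref{eq:psi} is at most $W_a+\sum_{\tau=a}^{b-1}\gamma_\tau$. Also $G^+\le\max\{z'_a,z'_{b-1}\}$, so by Step 1 the other two entries are at most $z_b+2\eta+5\kappa/4$.

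Unless a minimiser is found, the centre-of-gravity steps leave an area of at most
\[
36R^2(1-1/e)^{5\ln(36R/E)}<E^2/36=\eta^2.
\]
Some point of the square has then been discarded. In either case, $W_b$ is at most the value of $\Psi$ at some point of the square, and so
\[
W_b-z_b\le\max\Big\{W_a-z_a+\sum_{\tau=a}^{b-1}(\gamma_\tau-z'_\tau),\ 2\eta+\frac{5\kappa}4\Big\}.
\]
Iterating from $W_0=z_0$ gives $W-z\le5\eta/2+5\kappa/4$ at all cell endpoints.

The sequence $\conv(W+\phi)$ is at least $f$, by Step 2 and the convexity of $f$. It is at most the linear interpolant of $W+\phi$. With Step 1 and $\kappa\le\eta/5$, the new profile therefore satisfies $0\le\hat q-z\le5\eta/2+3\kappa/2\le3\eta=E/2$.

\emph{Step 5: The rule is accurate.} Fix $\tau$ with $a\le\tau<b$ and a radius $r$ for $\tau$. Let $d:=\pi_\tau$, let $d^*$ maximise $\lambda_\tau(\cdot)$, and write $\rho:=\rho(d)$, $\rho^*:=\rho(d^*)$, $F:=\Delta_rf(\tau)$ and $H:=\Delta_rz'(\tau)$. Write $\tau-a=\theta r$ with $\theta\in[0,1/2]$, taking $\theta=0$ if $r=0$. By Step 4, $\zeta:=z_a-(\hat q_a-E)$ lies in $[3\eta,6\eta]$. The choice of $d$ in step \ref{st:rule} of Algorithm \ref{alg:upd} means that
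\[
\lambda_a(d)+\rho\zeta\ge\lambda_a(d^*)+\rho^*\zeta.
\]
Apply \eqref{eq:approx} to the triples $\tau-r\le a\le\tau$, then $a\le\tau\le\tau+r$, and then $\tau-r\le\tau\le\tau+r$. This gives
\begin{align*}
\lambda_a(d)&\le\theta z'_{\tau-r}+(1-\theta)\lambda_\tau(d)+\rho F,\\
\lambda_a(d^*)&\ge(1+\theta)z'_\tau-\theta z'_{\tau+r}-(1+\theta)\rho^*F,\\
0&\le H+2\rho^*F.
\end{align*}
Let $A_\tau:=z'_\tau-\lambda_\tau(d)$. The first two of these inequalities and the choice of $d$ imply
\[
(1-\theta)A_\tau\le\theta H+\rho(F+\zeta)+\rho^*\big((1+\theta)F-\zeta\big).
\]
Add $1-2\theta$ times the third and divide by $1-\theta$ to obtain
\[
A_\tau\le H+2\rho(F+\zeta)+\rho^*(3F-\zeta)\le H+(2\rho+3\rho^*)(F-\eta)+14\eta\rho.
\]
Thus $e_\tau:=A_\tau-14\eta\rho(\pi_\tau)$ satisfies \eqref{eq:hyp}, and its sums over intervals are at most $\eta$.

By \eqref{eq:resp}, $z_{\tau+1}-z^\pi_{\tau+1}=A_\tau+(1-\rho(\pi_\tau))(z_\tau-z^\pi_\tau)$. Hence, for any $\sigma$,
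\[
z_\sigma-z^\pi_\sigma=\sum_{\tau<\sigma}\omega_\tau A_\tau,\qquad\omega_\tau:=\prod_{\tau<s<\sigma}\big(1-\rho(\pi_s)\big).
\]
The weights lie in $[0,1]$ and are non-decreasing in $\tau$, so summation by parts gives $\sum_\tau\omega_\tau e_\tau\le\eta$. Also, $\sum_\tau\omega_\tau\rho(\pi_\tau)\le1$. We conclude that $z_\sigma-z^\pi_\sigma\le15\eta=5E/2$.

\emph{Step 6: Cost.} An interval $[A,B]$ contains at most $4K$ cells with $\min\{a-A,B-a\}<2K$. Every other cell has $h\ge\min\{a-A,B-a\}/(2K)$. It therefore multiplies $a-A$ by at least $1+1/(2K)$, or $B-a$ by at most $1-1/(2K)$. So $[A,B]$ contains $O(K\Lambda)=O(\Lambda^2)$ cells, and by Lemma \ref{le:seq}(i) a round has $O(L\Lambda^{7/2}\sqrt{R/E})$ cells.

Since $m<\bar t$ and $E>\delta$, we have $\ln(36R/E)=O(\Lambda)$, so each cell needs $O(\Lambda)$ stage problems. The sum over the rounds is geometric and is $O(L\Lambda^{9/2}\sqrt{R/\delta})=O(m)$. The same bound covers the number of cells in the last round.\qed

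\subsection{Proof of Proposition \ref{pr:lower}}
The perturbation below follows the usual adversary argument for the quadrature of convex functions (see \cite{NP}). By scaling, let $R=1$. Write $|x|:=\ip{\mathbf 1}{x}$ and $\gamma(p):=p-p^2/2$. Define $\beta_0:=0$ and
\[
\beta'_\tau:=\frac1{\bar t}\max_{p\in[0,1]}\{\gamma(p)-p\beta_\tau\}=\frac{(1-\beta_\tau)^2}{2\bar t},
\]
with maximiser $p_\tau=1-\beta_\tau$. Then $0\le\beta_\tau\le1/2$ for $\tau\le\bar t$, and $\beta'$ is non-increasing with values between $1/(8\bar t)$ and $1/(2\bar t)$.

\emph{Step 1: The instance.} Call $x$ \emph{closed} if $x_1\ge1$ and $x_n$ is odd. Call it \emph{selling} if $x_1\ge1$, $x_n$ is even and $x_n<\bar x_n$. At least $|X|/6$ states are selling. Let $C=0$ and $D=\{0,\dots,n\}\times[0,1]$, with the following transitions.
\begin{itemize}
\item In a selling state, decision $(0,p)$ leads to the closed state $x+1_n$ with probability $p/\bar t$, and then earns $\gamma(p)/p$ (read as $1$ at $p=0$). Otherwise, the state stays and nothing is earned.
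\item In a state that is not closed, decision $(s,p)$ with $s\ge1$ and $x+1_s\in X$ leads to $x+1_s$ with certainty and earns $\beta'_{\bar t-1-|x|}$.
\item In all other cases, the state stays and nothing is earned.
\end{itemize}
Closed states have value zero. Induction on $\tau$ gives $v_\tau(x)\le\beta_\tau$ whenever $\tau\le\bar t-|x|$. For selling decisions, this is the recursion for $\beta$. For certain moves, it follows from $\beta'_{\bar t-1-|x|}\le\beta'_{\tau-1}$. In particular, $V_1(0)\le\beta_{\bar t}$.

\emph{Step 2: An indistinguishable instance.} Let $N:=\lfloor\min\{\bar t/8,10^{-3}\eps^{-1/2}\}\rfloor$, and assume that $N\ge1$. Suppose that a run outputs $u\le\beta_{\bar t}+\eps$ after fewer than $N$ queries at some selling state $x$.

In a stage problem at $x$, the objective of $(0,p)$ is $(\gamma(p)-cp)/\bar t$ plus a constant, for some $c\in\mathbb R$. Its maximiser $p^*$ over $[0,1]$ satisfies
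\begin{equation}\label{eq:strong}
\gamma(p)-cp\le\gamma(p^*)-cp^*-(p-p^*)^2/2.
\end{equation}
Let $Z$ consist of $0$, the point $p^*$ of each stage problem at $x$, and the point $p$ of each evaluation at $x$. Then $|Z|\le N$. At the state $x$ only, replace $\gamma$ by
\[
\tilde\gamma(p):=\gamma(p)+\operatorname{dist}(p,Z)^2/4\le p.
\]
By \eqref{eq:strong}, no stage problem of the run changes its set of maximisers. Also, $\tilde\gamma=\gamma$ on $Z$. With the same random choices, the algorithm thus receives the same answers and outputs the same $u$.

\emph{Step 3: The new instance has a larger value.} Move to $x$ in the first $|x|$ steps, raising the last coordinate first. This avoids closed states and earns $\beta_{\bar t}-\beta_{\bar t-|x|}$. Then use $(0,p_\tau)$ for $\tau=\bar t-|x|-1,\dots,0$. With $\gamma$, this policy earns exactly $\beta_{\bar t}$ in expectation. At each of these steps, the process is still in $x$ with probability at least $(1-1/\bar t)^{\bar t-1}\ge1/e$. With $\tilde\gamma$, the policy therefore earns at least
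\[
\beta_{\bar t}+\frac1{4e\bar t}\sum_{\tau<\bar t-|x|}\operatorname{dist}(p_\tau,Z)^2.
\]
The sum has at least $\bar t/2$ terms, and the points $p_\tau$ are at least $1/(8\bar t)$ apart. At most $N(\bar t/(8N)+1)\le\bar t/4$ of them lie within $1/(128N)$ of $Z$. The gain over $\beta_{\bar t}$ is thus at least
\[
\frac1{16e\,(128N)^2}>\frac{10^{-6}}{N^2}\ge\eps.
\]
Hence $u$ is not an upper bound for the new instance.

\emph{Step 4: Both instances can be made structured.} In both, the expected revenue of a step lies in $[0,1/\bar t]$, so $0\le V_t\le1$. We apply a potential transformation \cite{NHR} with $\Phi(x):=-|x|^2-\ip xx$. That is, we replace $g(x,y,d)$ by $g(x,y,d)+\Phi(x)-\Phi(y)$ and $C$ by $-\Phi$. The value functions become $V_t+\Phi$. This changes neither $V_1(0)$ nor the bound $R$, and queries to the original and the transformed instance determine each other.

In two distinct coordinates, the mixed second differences of $\Phi$ equal $-2$ and those of $V_t$ are at most $2$. Hence $V_t+\Phi$ is submodular on the box $X$. The tangent plane of $\Phi$ at any state $x$ exceeds $\Phi$ by at least $1$ at all other states. Raised by $V_t(x)$, it majorises $V_t+\Phi$ on $X$ with equality at $x$. The minimum of these planes is a concave extension of $V_t+\Phi$.

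For the transformed instances, Step 3 contradicts the validity of $u$. The run must therefore make at least $N$ queries at each selling state.\qed

\end{document}
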